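# Blind Network Interdiction from Overheard Delays - Learning Without Trying Every Node

Claude

*Autonomous unpublished manuscript*

***Abstract*—An attacker that does not know the topology of an $n$-node network, and sees only the outcome of its attacks, may need order $n$ epochs to find a good node to attack. Amuru, Buehrer and van der Schaar asked which additional observations can beat this rate. We show that the end-to-end delays of the flows do so. We assume an undirected network with integer link delays and unique least-delay routes, about $n/2$ independent uniformly random flows per epoch, and exact delay measurements. On every such network, $O(\epsilon^{-2}\log n)$ epochs of listening determine the betweenness of all nodes to within $\epsilon$, although no route is ever observed. For a fixed budget $k\ge2$ and a fixed small $\epsilon$, we then bound the number of epochs needed to come within an additive $\epsilon$ of the best $k$-node attack. It is $O(\log n)$ if the attacker can listen while it attacks. It is of order $n^{1/3}$ if each epoch yields either the delays or the number of stopped flows, and of order $n^{1/2}$ if the attacker only listens. The last two rates are tight up to a factor of $\log^2 n$.**

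***Keywords*—Interdiction, blind learning, betweenness, delay, spectral estimation, lower bounds.**

## I. Introduction

A few nodes often carry much of the traffic in a network. How quickly an outsider can find them is a basic measure of the network's vulnerability. Classical interdiction assumes that the graph is known [2], and sequential interdiction lets the attacker learn from the paths that an evader takes [3]. A wireless attacker may have access to neither.

Amuru, Buehrer and van der Schaar [1] formulated this *blind* problem as a multi-armed bandit in which the attacker observes how many flows each attack stops. They argued that all $n$ nodes must be tried, and their simulations showed no benefit from knowing the source-destination pairs. They closed by asking what further observations would give a learning rate better than $O(n)$.

Existing tools do not answer this question. Submodular bandit algorithms [4], [5] compete with greedy or $(1-1/e)$-approximate solutions, and their regret bounds are nontrivial only after order $n$ rounds. Sampling algorithms for betweenness [6], [7] inspect whole shortest paths. Reconstructing a graph takes order $n^2$ distance queries in general [8], and better bounds need special graphs and chosen queries [9]. Methods that infer unmeasured distances use route information [10] or low rank [11].

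We assume that a) routes are the unique least-delay paths of a fixed undirected graph with integer link delays, b) flows are uniformly random, and c) the attacker can measure the end-to-end delay of a flow exactly. The topology is otherwise arbitrary. Our contributions are as follows.

1) We estimate the betweenness of every node to within $\epsilon$ from $O(\epsilon^{-2}\log n)$ epochs, that is, from $O(\epsilon^{-2}n\log n)$ random distances. We also give a relative-error bound (Theorem 1).
2) We give strategies that come within an additive $\epsilon$ of the true optimum over $k$-node attacks. For fixed $k$ and $\epsilon$, they use a sublinear number of epochs (Theorem 2).
3) We prove lower bounds that match the resulting exponents of $n$ (Theorem 3).

**Table I.** Worst-case number of epochs needed, for fixed $k$ and fixed $\epsilon\le1/20$. The notation $\tilde\Theta$ hides at most a factor of $\log^2n$.

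| Attacker | Observations besides endpoints | $k=1$ | $k\ge2$ |
|---|---|---|---|
| Delay-free | which flows were stopped | $\tilde\Theta(n)$ | $\tilde\Theta(n)$ |
| Listening | delays, with no trial attacks | $\Theta(\log n)$ | $\tilde\Theta(n^{1/2})$ |
| Half-duplex | delays or the number stopped | $\Theta(\log n)$ | $\tilde\Theta(n^{1/3})$ |
| Full-duplex | which flows were stopped, and the delays of the rest | $O(\log n)$ | $O(\log n)$ |

Node $v$ lies on the route from $s$ to $t$ exactly when $d(s,t)=d(s,v)+d(v,t)$. The difficulty is that after $o(n^{1/3})$ epochs, a typical node belongs to no triangle whose three delays have all been heard. We therefore estimate how often the equation holds without checking it on any triangle.

Several of our tools are borrowed. Additive constraints are encoded as phases, as in angular synchronization [12], and sampled matrices are denoised by singular value thresholding [13], [14]. Replacing a matrix by a surrogate with similar statistics follows the idea of weak regularity [15]. Estimating a Gram matrix from very sparse data follows [16], [17]. The packing argument is Dudley's [18], and low-dimensional structure was used for coverage maximization in [19]. Computing group betweenness from pairwise data is due to [20].

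Section II gives the model. Sections III and IV treat single-node and multiple-node attacks, Section V proves the lower bounds, and Section VI concludes. One matrix lemma is proved in the Appendix.

## II. System Model and Problem Formulation

### A. Victim Network Model

The network is a connected undirected graph $G=(V,E)$ with $n=|V|$. Each link has a positive integer delay of any size. Let $d(s,t)$ be the least total delay between $s$ and $t$. We assume that it is attained by a unique path $P_{st}$, called the *route*. Every segment of a route is then a route, and

$$v\in P_{st}\iff d(s,t)=d(s,v)+d(t,v).\tag{1}$$

**Remark 1.** *The model includes minimum-hop routing on any connected graph, with ties broken by small differences in delay. Give each link the delay $n^6$ plus an independent uniform integer in $[1,n^5]$. All least-delay paths then have minimum hop count. By the isolation lemma [21], they are all unique with probability at least $1-1/n$.*

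### B. Flow Model

Each epoch carries $F=\lceil n/2\rceil$ flows, whose endpoint pairs $(s,t)$ are independent and uniform on $V\times V$. A flow with $s=t$ has a one-node route and delay zero. This is a version of the random-flow scenario of [1] in which endpoints may repeat.

Let $\mu$ be the uniform measure on $V\times V$, and let $I_v=\{(s,t):v\in P_{st}\}$. Define

$$f(S)=\mu\Big(\bigcup_{v\in S}I_v\Big),\qquad b(v_1,\dots,v_r)=\mu(I_{v_1}\cap\dots\cap I_{v_r}).$$

Thus $b(v)$ is the betweenness centrality of $v$, with endpoints counted. We compare nodes through the pseudometric

$$\rho(u,v)=\mu(I_u\triangle I_v)=b(u)+b(v)-2b(u,v).$$

Replacing $u$ by $v$ in a set changes $f$ by at most $\rho(u,v)$.

### C. Attack Model

The attacker knows $V$ and sees the endpoints of all flows. In each epoch it attacks a set $S$ of at most $k$ nodes. Flows whose routes meet $S$ are stopped, without rerouting, and the others are delivered. The epoch is *silent* if $S=\emptyset$. We consider four attackers.

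1) A *delay-free* attacker sees which flows were stopped, but no delays.
2) A *listening* attacker stays silent while it learns, and hears the delay of every flow.
3) A *half-duplex* attacker hears all delays in a silent epoch. In any other epoch it learns only the number of stopped flows.
4) A *full-duplex* attacker always sees which flows were stopped, and hears the delays of the delivered flows.

Let $\mathrm{OPT}_k=\max_{|S|\le k}f(S)$. A set of at most $k$ nodes is *$\epsilon$-optimal* if $f(S)\ge\mathrm{OPT}_k-\epsilon$. The *learning time* is the least number of epochs after which some strategy outputs an $\epsilon$-optimal set with probability at least $2/3$ on every $n$-node network.

**Remark 2.** *The omniscient attacker of [1] knows the routes and chooses its set after seeing each epoch's flows. By Hoeffding's maximal inequality over at most $(n+1)^k$ sets, it stops an expected fraction of at most $\mathrm{OPT}_k+\sqrt{k\log(n+1)/n}$. For fixed $k$, an $\epsilon$-optimal set is therefore within $\epsilon+o(1)$ of this benchmark too.*

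Throughout, $n$ is sufficiently large, logarithms are natural, and $C,c$ are positive constants that may change between lines. "With high probability" (w.h.p.) means with failure probability at most $n^{-a}$, where any fixed $a$ can be reached by adjusting constants. We take union bounds over polynomially many such events without comment. Running times count real arithmetic operations and singular value decompositions.

## III. Single-Node Attack – Blind Strategies and Performance Analysis

### A. Notes on sampling

Let $1\le q\le n/2$ and $p=q/n$. To collect a *batch of size $q$*, observe $\lceil12q\rceil$ epochs and keep the first $N$ flows, where $N$ is an independent Poisson variable of mean $-n^2\log(1-p)\le2nq$. At least $6nq$ flows are available. A shortage has probability at most $e^{-n}$, which we absorb into the failure probability. Each ordered pair then appears in the batch independently with probability $p$.

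A *sketch* of a vector or matrix keeps each entry independently with probability $p$, divides the kept entries by $p$, and sets the rest to zero. A sketch is unbiased, and the sketch of an entry $x$ has second moment $|x|^2/p$.

We write $\|\cdot\|$ for the Euclidean or spectral norm, and $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and nuclear norms. Let $Z=\sum_lZ_l$ be a sum of independent centered complex matrices with at most $n$ rows and columns. Put $\nu=\max(\|\mathbf EZZ^*\|,\|\mathbf EZ^*Z\|)$. We use the following inequalities, from [22, Thm. 1.6] and [23, Thm. I] respectively:

$$\Pr(\|Z\|\ge x)\le2n\exp\Big(\frac{-x^2}{2\nu+2Mx/3}\Big)\quad\text{if all }\|Z_l\|\le M,\tag{2}$$

$$\mathbf E\|Z\|\le C\big(\sqrt{\nu\log n}+L\log n\big),\quad\text{where }L^2=\mathbf E\max_l\|Z_l\|^2.\tag{3}$$

**Lemma 1.** *Let $W$ be an $n\times n$ matrix with entries of modulus at most 1. Let $\log n\le q\le n/2$ and $\delta=C\sqrt{\log n/q}$. From a sketch of $W$ with $p=q/n$, one can compute $\tilde W$ such that w.h.p.*

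$$\|\tilde W-W\|\le3\delta n,\qquad\|\tilde W\|_F\le n,\qquad\|\tilde W\|_*\le n/\delta.$$

*Proof:* Let $\hat W$ be the sketch. Apply (2) to the entries of $\hat W-W$, with $M=n/q$ and $\nu\le n^2/q$. This gives $\|\hat W-W\|\le\delta n$ w.h.p.

Form $\tilde W$ by replacing each singular value $\sigma$ of $\hat W$ with $(\sigma-2\delta n)_+$. The first bound follows. By Weyl's inequality, $\sigma_l(\tilde W)\le(\sigma_l(W)-\delta n)_+$. This is at most both $\sigma_l(W)$ and $\sigma_l(W)^2/(\delta n)$. Since $\sum_l\sigma_l(W)^2\le n^2$, the other two bounds follow. ∎

### B. Learning strategy

For later use, we estimate the gain $g_S(v)=f(S\cup\{v\})-f(S)$ while a fixed set $S$ is under attack. Betweenness is the case $S=\emptyset$. For $\theta\in[-\pi,\pi]$, define

$$W^\theta(s,t)=e^{\mathrm i\theta d(s,t)}\,\mathbf 1[P_{st}\cap S=\emptyset],\qquad y_v^\theta(s)=\overline{W^\theta(s,v)}.$$

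A batch collected by a full-duplex attacker gives sketches of $W^\theta$ and $y_v^\theta$ for every $\theta$ and $v$. The delay of a stopped flow is not needed, because its entry is zero.

For uniform $\theta$ and an integer $x$, we have $\mathbf E e^{\mathrm i\theta x}=\mathbf 1[x=0]$. Also, if $P_{st}$ contains $v$ and avoids $S$, then $P_{sv}$ and $P_{tv}$ avoid $S$. Hence (1) gives

$$g_S(v)=\mathbf E_\theta\,\frac{(y_v^\theta)^{\mathsf T}W^\theta y_v^\theta}{n^2}.\tag{4}$$

**Algorithm 1** Phase Estimation (the set $S$ is attacked throughout)

1. Draw $n$ independent uniform angles $\theta$.
2. Collect a batch of size $q$. Compute $\tilde W^\theta$ for each angle by Lemma 1.
3. Repeat $\lceil C\log n\rceil$ times: collect two batches of size $q'=q/\log n$, giving independent sketches $\hat y,\hat y'$ of each $y_v^\theta$. For each $v$, record the average over the angles of $\mathrm{Re}(\hat y^{\mathsf T}\tilde W^\theta\hat y')/n^2$.
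4. For each $v$, output the median of its records.

**Lemma 2.** *For $\log n\le q\le n/2$, Algorithm 1 uses $O(q)$ epochs and polynomial time. W.h.p., it estimates every $g_S(v)$ to within $C\sqrt{\log n/q}$.*

*Proof:* The quantity averaged in (4) has modulus at most 1. By Hoeffding's inequality, using the $n$ drawn angles instead of the expectation costs $C\sqrt{\log n/n}$ w.h.p. Replacing $W^\theta$ by $\tilde W^\theta$ costs at most $3\delta$.

Condition on the angles and on matrices satisfying Lemma 1. Fix $\theta$ and $v$, and write $\hat y=y+e$ and $\hat y'=y+e'$. The entries of $e$ and $e'$ are independent and centered, with variance at most $n/q'$. Now

$$\hat y^{\mathsf T}\tilde W\hat y'-y^{\mathsf T}\tilde Wy=e^{\mathsf T}\tilde Wy+y^{\mathsf T}\tilde We'+e^{\mathsf T}\tilde We'.$$

The three terms are uncorrelated, so the second moment is at most

$$2\,\frac n{q'}\,\|\tilde W\|^2\|y\|^2+\Big(\frac n{q'}\Big)^2\|\tilde W\|_F^2\le\frac{3n^4}{q'}.$$

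By Minkowski's inequality, each record has standard deviation at most $\sqrt{3/q'}$. It is therefore within $2\sqrt{3/q'}$ of its mean with probability at least $3/4$. The records are conditionally independent, so their median has this accuracy w.h.p. ∎

### C. Learning rates

**Theorem 1.** *Consider a listening attacker on any network of Section II, and let $q\ge\log n$. From $O(q)$ epochs it can compute estimates such that w.h.p., for all nodes $v$:*

*a) $|\hat b(v)-b(v)|\le C\sqrt{\log n/q}$, in polynomial time, provided $q\le n/2$;*

*b) $\big|\sqrt{\hat b(v)}-\sqrt{b(v)}\big|\le C\sqrt{\log n/q}$, with no bound claimed on the computation.*

*Consequently, $O(\epsilon^{-2}\log n)$ epochs give all betweenness values to within $\epsilon$, and an $\epsilon$-optimal node. With $b^*=\max_vb(v)$, the estimates in b) give a node of betweenness at least $(1-\epsilon)b^*$ after $O(\log n/(\epsilon^2b^*))$ epochs.*

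*Proof:* Part a) is Lemma 2 with $S=\emptyset$. For b), we use this form of the Chernoff bound: if $\hat r$ is the mean of $N$ independent Bernoulli($r$) variables, then

$$\Pr\big(|\sqrt{\hat r}-\sqrt r|\ge x\big)\le2e^{-Nx^2}.\tag{5}$$

For an integer matrix $D$ and $a\in\mathbb Z^V$, let

$$J_D(a)=\{(s,t):a(s)+a(t)=D(s,t)\}.$$

Among the equations in $J_d(a)$, take a maximal family with linearly independent left sides. It has at most $n$ members. It determines $J_d(a)$, which consists exactly of the equations that are linear combinations of its members. So there are at most $(n^2+1)^n$ distinct sets $J_d(a)$.

Let $\hat r(a)$ be the fraction of flows in the first $\lceil q\rceil$ epochs that belong to $J_d(a)$. This is observable. By (5) and a union bound, w.h.p. the matrix $D=d$ satisfies

$$\big|\sqrt{\hat r(a)}-\sqrt{\mu(J_D(a))}\big|\le x:=C\sqrt{\log n/q}\qquad\text{for all }a.$$

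The attacker chooses any integer matrix $D$ with this property. Then $\sqrt{\mu(J_D(a))}$ and $\sqrt{\mu(J_d(a))}$ differ by at most $2x$ for every $a$.

In $O(q)$ further epochs, each node $v$ is w.h.p. the destination of at least $2\lceil q\rceil$ flows. Their sources are independent and uniform. Group them into $\lceil q\rceil$ pairs $(s,t)$, and let $\hat b(v)$ be the fraction of pairs with $d(s,v)+d(t,v)=D(s,t)$.

The mean of $\hat b(v)$ is $\mu(J_D(a))$ for $a=d(\cdot,v)$, while $\mu(J_d(a))=b(v)$ by (1). Applying (5) again proves b), with error $3x$. For the last claim, take $3x\le\epsilon\sqrt{b^*}/4$ and choose the node with the largest estimate. ∎

**Remark 3.** *Algorithm 1 tolerates some jitter. Suppose that each measured delay has an independent additive error, with a known characteristic function $\psi$ satisfying $|\psi|\ge\psi_0>0$ on $[-\pi,\pi]$. Divide each measured phase by $\psi(\theta)$. The entries of each sketch remain independent and unbiased, and their moduli grow by a factor of at most $1/\psi_0$. Lemma 2 and Theorem 1a) then hold with constants depending on $\psi_0$.*

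## IV. Multiple Node Attack Strategies

Two central nodes may carry the same flows, so an attacker with a larger budget must also learn how nodes overlap.

**Theorem 2.** *Let $k\ge2$ and $0<\epsilon<1$. On every network of Section II, an $\epsilon$-optimal set can be found w.h.p. within*

*a) $(k/\epsilon)^{O(1)}\log n$ epochs by a full-duplex attacker;*

*b) $(k/\epsilon)^{O(1)}\,n^{1/3}\log^2n$ epochs by a half-duplex attacker;*

*c) $(k/\epsilon)^{O(1)}\,n^{1/2}\log^2n$ epochs by a listening attacker.*

*For fixed $k$ and $\epsilon$, each strategy runs in polynomial time.*

The proof occupies this section. If a step calls for a batch larger than $n/2$, then $O(n\log n)$ epochs fit within the stated bound. In that case the attacker listens until it has heard every pair, and obtains $f$ from (1). We therefore assume that all batches have size at most $n/2$.

### A. Reduction to a few nodes

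Call a set of nodes *$\eta$-separated* if all its pairwise $\rho$-distances exceed $\eta$.

**Lemma 3.** *For $0<\eta<1$, an $\eta$-separated set has at most $K(\eta)=C\eta^{-3}$ nodes.*

*Proof:* Fix $\ell$ routes, and label each node by the subset of these routes that contain it. Two routes that meet do so in a single segment. Along any one route, the label therefore changes at most $2(\ell-1)$ times. So there are at most $\ell(2\ell-1)+1\le2\ell^2$ labels.

Given $N\ge2$ separated nodes, draw $\ell=\lceil2\eta^{-1}\log N\rceil$ independent random routes. Some two of the nodes share a label with probability at most $\binom N2e^{-\eta\ell}<1$. Hence $N\le2\ell^2\le32\eta^{-2}\log^2N$. Since $\log^2N\le CN^{1/3}$, the claim follows. ∎

**Lemma 4.** *Let $k\ge2$ and $U\subseteq V$. Using only the numbers of stopped flows in $|U|(k/\epsilon)^{O(1)}\log n$ epochs, an attacker can w.h.p. find a set of at most $k$ nodes whose value is within $\epsilon/2$ of the best such subset of $U$.*

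*Proof:* Attacking a set for $O(\gamma^{-2}\log n)$ epochs measures its value to within $\gamma$ w.h.p. We can thus measure

$$\rho(u,v)=2f(\{u,v\})-f(\{u\})-f(\{v\})$$

to within $\eta=\epsilon/(12k)$. Scan $U$, and keep a node if its measured distance to every node already kept exceeds $2\eta$. The kept set $U'$ is $\eta$-separated, so $|U'|\le K(\eta)$. Every node of $U$ is within $3\eta$ of $U'$, so restricting to $U'$ loses at most $\epsilon/4$.

For $v\notin S$, we claim that

$$g_S(v)=b(v)-\max_{Q\subseteq S}\Big[\sum_{u\in Q}b(u,v)-\sum_{\{u,w\}\subseteq Q}b(u,w,v)\Big].\tag{6}$$

A route through $v$ with $x$ nodes of $Q$ contributes $x-\binom x2\le\mathbf 1[x\ge1]$ to the bracket. So the bracket is at most the measure of the routes through $v$ that meet $S$.

Now take $Q=\{u\in S:P_{uv}\cap S=\{u\}\}$. On a route through $v$, the nodes of $Q$ are exactly the nearest nodes of $S$ on the two sides of $v$. If the route meets $S$, then $x\in\{1,2\}$ and it contributes 1. This proves (6).

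Each term in (6) is a signed sum of at most seven values of $f$. Measure $f$ to within $c\epsilon/k^3$ on all subsets of $U'$ of size at most $\min(k,3)$. Adding one node at a time, (6) then gives $f(S)$ to within $\epsilon/8$ for every $S\subseteq U'$ with $|S|\le k$. Output the set with the largest estimate. ∎

Taking $U=V$ gives the delay-free upper bound in Table I. For $k=1$, that bound follows by trying every node.

For parts a) and b) of Theorem 2, put $\eta=\epsilon/(8k)$ and $K=K(\eta)$. It suffices to find a small set $U$ such that every node is within $4\eta$ of $U$. Restricting to $U$ then loses at most $\epsilon/2$, and Lemma 4 finishes the task.

### B. Full-duplex attacker

*Proof of Theorem 2a):* We have $\rho(u,v)=2g_{\{u\}}(v)+b(u)-b(v)$. By Lemma 2, $O(\eta^{-2}\log n)$ epochs therefore give the distances from one node $u$ to all nodes, to within $\eta$.

Start $U$ with any node. While some node has estimated distance greater than $2\eta$ from every member of $U$, add it and estimate its distances. The set stays $\eta$-separated, so the process ends with $|U|\le K$. Every node is then within $3\eta$ of $U$. Apply Lemma 4. ∎

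### C. Half-duplex attacker

Comparing $m$ candidates by trial attacks costs about $m$ epochs. We show that about $\sqrt{n/m}$ epochs of listening suffice to discard half of them. The two costs balance at $m=n^{1/3}$.

**Lemma 5.** *Let $X$ be an $m\times n$ matrix, $m\le n$, with entries of modulus at most 1, and let $\|x\|^2\le n$. Let $\Lambda\ge\log n$ and $q=\Lambda\sqrt{n/m}\le n/2$. From three sketches of $X$ and one of $x$, all independent and with $p=q/n$, one can compute $\hat h$ with*

$$\frac1m\,\mathbf E\big\|\hat h-Xx/n\big\|^2\le C\sqrt{\log n/\Lambda}.$$

*Proof:* See the Appendix.

**Lemma 6.** *Let $R\subseteq V$ have size $m\ge1$, and let $0<\gamma<1$. From $O(\gamma^{-8}\sqrt{n/m}\,\log^2n)$ new silent epochs, one can compute estimates such that w.h.p.*

$$\frac1m\sum_{u\in R}|\hat b(u,v)-b(u,v)|\le\gamma\qquad\text{for every }v\in V.$$

*Proof:* Take $S=\emptyset$ in the definitions of $W^\theta$ and $y_v^\theta$, and let $\circ$ denote the entrywise product. For independent uniform angles $\theta,\phi$, equation (1) gives

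$$b(u,v)=\mathbf E_{\theta,\phi}\,\frac{w^{\mathsf T}W^{\theta+\phi}w}{n^2},\qquad w=y_u^\theta\circ y_v^\phi.\tag{7}$$

We first describe one trial. Draw $J=\lceil C\gamma^{-2}\rceil$ pairs of angles. Use one batch to apply Lemma 1, with $\delta=c\gamma$, to every $W^{\theta+\phi}$. For a fixed pair of angles, write the singular value decomposition as

$$\tilde W=\sum_l\lambda_l\,\alpha_l(\alpha_l')^{\mathsf T},\qquad\|\alpha_l\|^2=\|\alpha_l'\|^2=n,\qquad\sum_l\lambda_l\le1/\delta.$$

Let $X$ have rows $y_u^\theta$ for $u\in R$. Put $h_l=X(\alpha_l\circ y_v^\phi)/n$, and define $h_l'$ in the same way from $\alpha_l'$. Their coordinates lie in the unit disc, and

$$w^{\mathsf T}\tilde Ww/n^2=\sum_l\lambda_l\,h_l(u)\,h_l'(u).\tag{8}$$

Four further batches of size $\Lambda\sqrt{n/m}$ supply the sketches that Lemma 5 needs for all these vectors. Project each estimated coordinate onto the unit disc, which does not increase its error. Then $|\hat h\hat h'-hh'|\le|\hat h-h|+|\hat h'-h'|$ in each coordinate.

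Substitute the estimates in (8), average over the angles, and take real parts. Fix $v$, and consider the error averaged over $u\in R$. Its expectation, restricted to the event that Lemma 1 succeeds, is at most

$$J^{-1/2}+3\delta+\frac C\delta\Big(\frac{\log n}\Lambda\Big)^{1/4}.$$

With $\Lambda=C\gamma^{-8}\log n$ and suitable constants, this is at most $\gamma/40$. Call the trial *good for $v$* if the averaged error is at most $\gamma/4$. By Markov's inequality, this has probability at least $4/5$.

Run $r=\lceil C\log n\rceil$ independent trials and take the median for each pair $(u,v)$. W.h.p., at least $3r/4$ trials are good for each $v$. For any $u$, at least $r/2$ trials err by as much as the median, and at least $r/4$ of those are good. So the median's error is at most $4/r$ times the sum of the good trials' errors. Averaging over $u$ gives the bound $\gamma$. ∎

*Proof of Theorem 2b):* Put $\gamma=\eta/(32K)$, and estimate every $b(v)$ to within $\gamma$ by Theorem 1a). Start with $R=V$ and $U=\emptyset$. While $m=|R|>n^{1/3}$, perform the following round.

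1) Apply Lemma 6, and set $\hat\rho(u,v)=\hat b(u)+\hat b(v)-2\hat b(u,v)$.
2) Call $v\in R$ *crowded* if $\hat\rho(u,v)\le3\eta$ for at least $m/(4K)$ nodes $u\in R$.
3) Add $\lceil CK\log n\rceil$ independent uniform nodes of $R$ to $U$. Then delete the crowded nodes from $R$.

For every $v$, the average error of $\hat\rho(\cdot,v)$ on $R$ is at most $4\gamma$. So the error exceeds $\eta$ for at most $m/(8K)$ nodes. A crowded node therefore has at least $m/(8K)$ nodes of $R$ within true distance $4\eta$, and w.h.p. one of them is added to $U$.

A maximal $\eta$-separated subset of $R$ yields a partition of $R$ into at most $K$ cells of diameter at most $2\eta$. The cells of size at least $m/(2K)$ contain at least half of $R$. All their nodes are crowded, because $m/(2K)-m/(8K)\ge m/(4K)$. Hence each round at least halves $R$.

The costs of the rounds are therefore bounded by a geometric series with sum $O(\gamma^{-8}n^{1/3}\log^2n)$. At the end, add the remaining nodes of $R$ to $U$. Every node is now within $4\eta$ of $U$, and $|U|\le n^{1/3}+O(K\log^2n)$. Apply Lemma 4. ∎

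### D. Listening attacker

*Proof of Theorem 2c):* Put $\gamma=\epsilon/(6k^2)$. Apply Lemma 6 to every singleton $R=\{u\}$, using the same batches. This gives all $b(u,v)$, including $b(v)=b(v,v)$, to within $\gamma$.

Collect one more batch, of size $C\sqrt{n\log n/\gamma}$. For $u\ne v$, let $\hat d(u,v)$ be the maximum of $|d(s,u)-d(s,v)|$ over the nodes $s$ for which both $(s,u)$ and $(s,v)$ appear, or zero if there are none. This never exceeds $d(u,v)$.

If $b(u,v)\ge\gamma$, at least $\gamma n$ nodes $s$ start a route through both $u$ and $v$. Each of them has $|d(s,u)-d(s,v)|=d(u,v)$, and each appears with both nodes independently with probability $C^2\log n/(\gamma n)$. So w.h.p. $\hat d=d$ on all such pairs.

Call a pair *reliable* if $\hat b(u,v)\ge2\gamma$, and *heavy* if $\hat b(u,v)\ge4\gamma$. The delay of a reliable pair is known exactly. If $\{u,v\}$ is heavy and $w$ is an interior node of $P_{uv}$, then $I_u\cap I_v\subseteq I_w$. Both $\{u,w\}$ and $\{w,v\}$ are then reliable. Hence (1), applied to reliable pairs only, identifies the nodes of $P_{uv}$ for every heavy pair.

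A route with $x\ge1$ nodes of $S$ contains $x-1$ consecutive pairs of them. Therefore

$$f(S)=\sum_{v\in S}b(v)-\sum_{\substack{\{u,v\}\subseteq S,\ u\ne v\\P_{uv}\cap S=\{u,v\}}}b(u,v).$$

Evaluate this with the estimates, dropping the pairs that are not heavy. Each dropped pair contributes less than $5\gamma$, so the error is at most $3k^2\gamma=\epsilon/2$. The set with the largest estimate is $\epsilon$-optimal. ∎

## V. Limits on Learning Rates in Blind Scenarios

**Theorem 3.** *In the model of Section II, fix $k$, let $n$ be sufficiently large, and let $0<\epsilon\le1/20$. The learning time is at least*

*a) $cn/k$ for a delay-free attacker;*

*b) $c(n/k)^{1/3}$ for a half-duplex attacker and $c(n/k)^{1/2}$ for a listening attacker, if $k\ge2$;*

*c) $c\,\epsilon^{-2}\log n$ for a half-duplex or listening attacker, if $k=1$ and $\epsilon\ge n^{-1/10}$.*

Part a) is a version of the barrier identified in [1]. For the other parts, we construct a random network in which one relay carries different flows from all the others but is hard to tell apart from them.

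### A. The hard network

Let $2\le m\le\sqrt n$ and $1/2\le\beta\le0.7$. The nodes are the *relays* $1,\dots,m$ and two sets $A,B$ whose sizes differ by at most one. Choose independently:

- a uniform relay $j$;
- a color $\kappa(s)\sim\mathrm{Bernoulli}(\beta)$ for each $s\in A$;
- a bit $z_{st}\sim\mathrm{Bernoulli}(1/2)$ for each $s\in A$, $t\in B$.

Chain 1 consists of $j$ alone. Chain 0 consists of the other relays in increasing order. The links are as follows.

| Link | Delay |
|---|---|
| any two nodes of $A$, or any two nodes of $B$ | $2$ |
| consecutive relays $i<i'$ of chain 0 | $i'-i$ |
| $s\in A$ to the first relay $i$ of chain $\kappa(s)$ | $10m+i$ |
| $s\in A$ to the first relay $i$ of the other chain | $10m+i+1$ |
| the last relay $i$ of either chain to each $t\in B$ | $11m-i$ |
| a *cross link* between the first relays of the chains | $2m$ |
| a *bypass* from $s\in A$ to $t\in B$, if $z_{st}=1$ | $21m-1$ |

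We check that routes are unique. Inside $A$ or $B$, the direct link is strictly best. The links among the relays form a tree of total delay less than $3m$, while leaving the relays and returning costs at least $20m$. So routes between relays follow this tree.

For the remaining pairs, give level $0$ to $A$, level $10m+i$ to relay $i$, and level $21m$ to $B$. Consider a path without a bypass, from a lower level to a higher one. Its delay exceeds the level difference by at least 2, unless it is strictly increasing and avoids the cross link. In that case it uses a single chain. Its excess is then 1 if it enters the wrong chain for its color, and 0 otherwise. Finally, a path containing a bypass and another link has delay at least $21m+1$.

Hence the route between a relay and a node of $A\cup B$ follows that relay's chain. An $A$–$B$ flow, in either direction, uses its bypass if there is one and chain $\kappa(s)$ otherwise. For $s\in A$ and $t\in B$,

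$$d(s,t)=21m-z_{st},\quad d(i,t)=11m-i,\quad d(s,i)=10m+i+\begin{cases}\kappa(s),&i\ne j,\\1-\kappa(s),&i=j.\end{cases}\tag{9}$$

With probability $1-o(1)$, the $A$–$B$ routes through chains 1 and 0 have measures $\beta/4$ and $(1-\beta)/4$, up to an error of $n^{-1/3}$. Only relays are interior nodes of routes. Therefore, for $i\ne j$ and for every set $S\not\ni j$ of at most $k$ nodes, up to errors $O(n^{-1/3})$,

$$f(\{j\})\ge\beta/4,\qquad f(\{i,j\})\ge1/4,\qquad f(S)\le(1-\beta)/4.\tag{10}$$

### B. A reference experiment

Fix a horizon $T\ge1$. Give the attacker, in advance, the list $\Phi$ of all endpoint pairs in the $T$ epochs. Let $Z$ be the set of nodes of $A$ that share a flow with $j$. Let $\kappa'$ be $\kappa$ with the colors on $Z$ flipped.

The *reference experiment* uses the same random variables, but computes the feedback as if every relay lay on chain 0 and the colors were $\kappa'$. Specifically:

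- The delays are $d(s,i)=10m+i+\kappa'(s)$ and $d(i,i')=|i-i'|$. All other delays are unchanged.
- A flow with a relay as an endpoint contains its endpoints and all relays whose levels lie between theirs.
- An $A$–$B$ flow contains its endpoints, and also all relays if $z_{st}=0$ and $\kappa'(s)=0$.
- Any other flow contains only its endpoints.

This feedback depends only on $(\Phi,\kappa',z)$ and the attacks. Let $\mathbb P$ and $\mathbb Q$ be the laws of the true and reference experiments. Let $\mathcal E$ be the event that $j$ is ever attacked or belongs to the output.

**Lemma 7.** *For a listening attacker, $\mathbb P(\mathcal E)\le\mathbb Q(\mathcal E)+CmT^2/n$. For a half-duplex attacker with $k$ fixed and $T\le n^{1/3}$,*

$$\mathbb P(\mathcal E)\le\mathbb Q(\mathcal E)+CmT^2/n+C\sqrt{T^3/n}+o(1).$$

*Proof:* Let $Y\ge|Z|$ be the number of flows with endpoint $j$. It is binomial with mean at most $2T$. Given those flows, the others are independent and uniform on $(V\setminus\{j\})^2$. So, except with probability $CmT^2/n$, no flow joins a relay other than $j$ to $Z\cup\{j\}$. On this event, (9) shows that all delays in $\Phi$ agree in the two experiments. This proves the first claim.

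For the second claim, call an $A$–$B$ flow *fresh* if its unordered endpoint pair occurs only once in $\Phi$. Condition on $\Phi$, $j$, $\kappa$, the attacker's random choices, and all bits $z_{st}$ other than those of fresh flows. Assume the event above. End both experiments as soon as $j$ is attacked. The bits of an epoch's fresh flows are independent of all earlier feedback.

A silent epoch, or an attack containing no relay, has the same feedback law in both experiments. Consider an attack $S\not\ni j$ in epoch $\tau$ that contains a relay. The true count has the law $a+\mathrm{Bin}(N,1/2)$. Here $N$ counts the epoch's fresh flows of color 0 with no endpoint in $S$, and $a$ is fixed by $S$ and the conditioning. Likewise, the reference count has the law $a'+\mathrm{Bin}(N',1/2)$.

Let $D_\tau$ be the number of flows in epoch $\tau$ with an endpoint in $Z\cup\{j\}$. All other flows are treated alike in the two experiments, so

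$$|a-a'|\le D_\tau,\qquad|N-N'|\le D_\tau.$$

Given the flows at $j$, the variable $D_\tau$ is at most $Y$ plus a binomial of mean at most $2Y$. Hence $\mathbf ED_\tau^2\le CT^2$.

We next show that, with probability $1-o(1)$, we have $N,N'\ge n/40$ for all $\tau$ and $S$. By Chernoff bounds, at least $n/8$ nodes of $A$ have color 0, and every epoch has at least $n/20$ flows between them and $B$. Also, no node is an endpoint of more than $\sqrt n$ flows in any epoch. Over all epochs, the expected number of $A$–$B$ flows that are not fresh or that touch $Z$ is $O(T^2)=o(n)$. Markov's inequality now gives the assertion.

Let $H$ be the Hellinger distance, defined by $H^2(P,Q)=\sum_x(\sqrt{P(x)}-\sqrt{Q(x)})^2$. It is a metric, it dominates total variation, and $H^2\le\chi^2$. Relative to $\mathrm{Bin}(N+1,1/2)$, the laws $\mathrm{Bin}(N,1/2)$ and $1+\mathrm{Bin}(N,1/2)$ have likelihood ratios

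$$\frac{2(N+1-x)}{N+1}\qquad\text{and}\qquad\frac{2x}{N+1}.$$

Both ratios have variance $1/(N+1)$. By the triangle inequality, the two count laws are within Hellinger distance $h_\tau=3D_\tau\sqrt{40/n}$.

This holds after every history, and $h_\tau$ is fixed by the conditioning. Each epoch thus has conditional affinity $\sum_x\sqrt{P(x)Q(x)}\ge1-h_\tau^2/2$. By backward induction, the full transcripts have affinity at least $1-\sum_\tau h_\tau^2/2$. Their total variation distance is therefore at most $(\sum_\tau h_\tau^2)^{1/2}$. By Jensen's inequality, its expectation is at most $C\sqrt{T^3/n}$. ∎

### C. Proof of Theorem 3

For a), take a star with a uniformly random center. Any set without the center has value at most $2k/n$, while the center has value at least $1-1/n$. Until the center is attacked, the stopped flows are exactly those with an attacked endpoint. So the center is attacked or output within $T$ epochs with probability at most $k(T+1)/n$.

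For b) and c), let $\mathbb Q_0$ be the reference experiment with the colors $\kappa'$ drawn as independent Bernoulli($\beta$) variables, independently of $(\Phi,j,z)$. Under $\mathbb Q_0$, the relay $j$ is independent of everything the attacker sees. Hence $\mathbb Q_0(\mathcal E)\le k(T+1)/m$. For a listening attacker, $\mathbb Q_0(\mathcal E)\le k/m$.

For b), take $\beta=1/2$. Flipping fair bits preserves their law, so $\mathbb Q(\mathcal E)=\mathbb Q_0(\mathcal E)$. By (10), with probability $1-o(1)$ every $\epsilon$-optimal set contains $j$. Choose

- $T=\lfloor c(n/k)^{1/3}\rfloor$ and $m=10k(T+1)$ for the half-duplex attacker;
- $T=\lfloor c(n/k)^{1/2}\rfloor$ and $m=10k$ for the listening attacker.

For small $c$, Lemma 7 bounds the success probability by $1/5+o(1)$ in both cases. Some network in the family therefore defeats the attacker.

For c), take $\beta=1/2+4\epsilon$, $m=\lfloor\sqrt n\rfloor$ and $T=\lfloor c\epsilon^{-2}\log n\rfloor$. By (10), with probability $1-o(1)$ node $j$ beats every other node by $2\epsilon-O(n^{-1/3})>\epsilon$.

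Each flipped color contributes a factor

$$1+\frac{(2\beta-1)^2}{\beta(1-\beta)}\le1+305\epsilon^2$$

to the second moment of the likelihood ratio of $(\Phi,j,\kappa',z)$ under $\mathbb Q$ relative to $\mathbb Q_0$. That second moment is therefore at most $\mathbf E(1+305\epsilon^2)^Y\le e^{610\epsilon^2T}$. By the Cauchy–Schwarz inequality,

$$\mathbb Q(\mathcal E)\le\sqrt{(T+1)/m}\;e^{305\epsilon^2T}.$$

Since $T\le n^{1/5}\log n$, this is $o(1)$ for $c=10^{-4}$. The error terms in Lemma 7 are also $o(1)$. A listening attacker is a special case of a half-duplex attacker, which completes the proof. ∎

**Remark 4.** *Neither unique routes nor well-spread traffic can simply be dropped from the model.*

*For ties, take a balanced complete bipartite graph with unit delays. Relay all flows between left nodes through one hidden right node, and spread the flows between right nodes evenly over the left nodes. For fixed flows, take a star with unit delays whose center is hidden among $n/2$ nodes that are never endpoints.*

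*In both examples, the delays do not depend on the hidden node. The proof of Theorem 3a) then gives a lower bound of order $n/k$, even for a full-duplex attacker.*

## VI. Conclusions

With unique least-delay routes, exactly measured integer delays and uniformly random flows, end-to-end delays remove the linear barrier of [1] on every topology. A near-optimal node can be found in logarithmically many epochs without any trial attack. For a fixed larger budget and fixed small additive error, the exponent of $n$ in the learning time is $1$, $1/2$, $1/3$ or $0$ for the delay-free, listening, half-duplex and full-duplex attackers respectively. For a defender in this model, concealing the topology gives little protection unless timing is concealed as well.

The polynomial factors in $k/\epsilon$ in Theorem 2 are large and have not been optimized. We have not shown that the full-duplex attacker needs $\log n$ epochs. Nonuniform traffic and jitter of unknown distribution also remain open.

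## Appendix: Proof of Lemma 5

Let $X_1,X_2,X_3$ and $\hat x$ be the sketches. Put $\Gamma=XX^*/n$, and let $\hat\Gamma$ be the Hermitian part of $X_1X_2^*/n$. Let $\Pi$ project onto the top $r=\min(m,\lceil\sqrt\Lambda\rceil)$ eigenvectors of $\hat\Gamma$. The estimate is

$$\hat h=\Pi X_3\hat x/n.$$

We use repeatedly that $np=q\ge\Lambda$ and $1/(np^2)=m/\Lambda^2$.

*1) The Gram matrix.* Write $X_1X_2^*/n=\sum_sa_s(a_s')^*/n$, where $a_s,a_s'$ are independent sketches of column $s$. The summands are independent, and their means add up to $\Gamma$. We have $\mathbf E\|a_s\|^2\le m/p$ and $\|\mathbf Ea_sa_s^*\|\le m+1/p$. So the centered sum satisfies

$$\nu\le\frac1n\cdot\frac mp\Big(m+\frac1p\Big)\le\frac{2m^2}\Lambda.$$

Let $N$ be the largest number of kept entries in any of the $2n$ sketched columns. The Chernoff bound gives $(\mathbf EN^2)^{1/2}\le C(mp+\log n)$. Each centered summand has norm at most $N/(np^2)+m/n$, so $L\le Cm/\Lambda$. By (3),

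$$\mathbf E\|\hat\Gamma-\Gamma\|\le Cm\sqrt{\log n/\Lambda}.\tag{11}$$

*2) The bias.* If $r=m$, then $\Pi=I$ and there is no bias. Otherwise, Weyl's inequality and $\operatorname{tr}\Gamma\le m$ give

$$\|(I-\Pi)Xx/n\|^2\le\|(I-\Pi)\Gamma(I-\Pi)\|\le\lambda_{r+1}(\hat\Gamma)+\|\hat\Gamma-\Gamma\|\le\frac m{\sqrt\Lambda}+2\|\hat\Gamma-\Gamma\|.\tag{12}$$

*3) The variance.* Condition on $\Pi$, and write

$$\hat h-\Pi Xx/n=\Pi(X_3-X)\hat x/n+\Pi X(\hat x-x)/n.$$

Given $\hat x$, the coordinates of $(X_3-X)\hat x$ are independent and centered, with variance at most $\|\hat x\|^2/p$. The projection $\Pi$ has rank $r$, and $\mathbf E\|\hat x\|^2\le n/p$. So the first term has mean square norm at most $r/(np^2)=rm/\Lambda^2\le2m/\Lambda$.

The second term has mean square norm at most $\sum_sm|x_s|^2/(pn^2)\le m/\Lambda$. Combining these two bounds with (11) and (12) proves the lemma. ∎
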